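# Finding Common Ground for Resolvable Horn Expressions: Cycles, Nested Exceptions, and Cubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horn rules that different stakeholders supply to an autonomous system may recommend incompatible actions. Ozaki, Rehman, Turk and Slavkovik gave postulates for a common ground of such rules, and an $O(N^4)$ algorithm for inputs of size $N$ that are acyclic, non-redundant and not in conflict. We replace these conditions by *resolvability*, a condition on the input together with lists of candidate exceptions, which can hold when all three fail. In time $O(N^3)$ we test resolvability and, if it holds, compute a common ground. Suitable lists can be found in the same time for three classes: the earlier class under two provisos, a class that allows arbitrary cycles, and exception trees of any depth. The last two classes require excluding atoms that no rule uses. We also show that the earlier theorem is false as stated. Under its three conditions alone, it is NP-hard to decide whether there is a common ground in which no rule contains mutually exclusive atoms.

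## 1 Introduction

A robot that works among people answers to several parties, such as its owner, its manufacturer and the authorities. Each can write rules for it, usually without the others in mind. How can these rules be reconciled without discarding any of them?

Ozaki et al. [2022] study this question in propositional Horn logic. They let a general rule give way to a more specific one by adding an atom to its antecedent, and call the outcome a *common ground* if it meets six postulates. Their main theorem (Theorem 15) states that their algorithm finds one in time $O(N^4)$ whenever the union of the rules is acyclic, non-redundant and not in conflict. These conditions rule out every exception to an exception, including the one in their opening example.

**Example 1.** The rules below are those of Ozaki et al., with shorter names:
$$\mathsf{illegal}\to\mathsf{police},\qquad \mathsf{illegal}\wedge\mathsf{child}\to\mathsf{parents},\qquad \mathsf{illegal}\wedge\mathsf{child}\wedge\mathsf{unsupervised}\to\mathsf{police}.$$
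Calling the police excludes alerting the parents. This set is both redundant and in conflict. Yet it has an evident common ground: add $\mathsf{adult}$ to the first antecedent and $\mathsf{supervised}$ to the second. ◁

The earlier algorithm starts with all the rules and weakens them, so a later step can destroy the reason for an earlier one. We work in the opposite direction and insert the rules one at a time into a coherent set. The reason for a weakening then persists, and the task becomes finding a good order of insertion. Our contributions are

- an $O(N^3)$ algorithm that computes a common ground for every input that is *resolvable* for given lists of candidate exceptions, a condition that admits cycles, redundancy and conflict (Theorem 12);
- three classes for which such lists can be found in time $O(N^3)$: the earlier class with two provisos, inputs with arbitrary cycles whose exceptional rules carry distinguishing atoms, and exception trees (Corollary 13 gives the exact assumptions); and
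- a counterexample to the earlier theorem, and NP-hardness on its class when no rule of the common ground may contain mutually exclusive atoms (Proposition 6 and Theorem 7).

Our theorem does not imply the earlier statement as printed, since that statement is false. It implies a corrected form with a better time bound. Section 2 fixes the framework and Section 3 presents the results. Sections 4 and 5 treat related work and limitations. The proofs for Section 3 are in the Appendix.

## 2 Rules, Incoherences, and Common Ground

The framework is that of Ozaki et al. [2022].

### 2.1 Rules

**Syntax.** A *rule* $\phi$ is a definite Horn clause, with a set of atoms $\mathsf{ant}(\phi)$ as antecedent and an atom $\mathsf{con}(\phi)$ as consequent. It is *trivial* if $\mathsf{con}(\phi)\in\mathsf{ant}(\phi)$. We write $\phi^{+q}$, $\phi^{-p}$ and $\phi^{q\setminus p}$ for the results of adding $q$ to the antecedent, deleting $p$ from it, and replacing $p$ by $q$ in it. A *weakening* of $\phi$ adds zero or more atoms to the antecedent.

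**Semantics.** For a set of rules $G$, let $\mathrm{cl}_G(X)$ be the closure of the atom set $X$ under forward chaining. It is computable in linear time [Dowling and Gallier, 1984], and $G\models\phi$ iff $\mathsf{con}(\phi)\in\mathrm{cl}_G(\mathsf{ant}(\phi))$. A rule *fires* from $X$ if its antecedent lies in the closure. The non-trivial rules entailed by a single rule are its non-trivial weakenings.

**Scenario.** Stakeholders supply finite sets of rules $F_1,\dots,F_n$, with union $U$. The background knowledge $\mathcal B$ lists pairs of distinct atoms that *exclude* each other. Other pairs are *compatible*. The set $\overline p$ of *excludents* of $p$ is non-empty for every atom $p$. As in the examples of Ozaki et al., an excludent need not occur in a rule. Let $N$ be the total length of $F_1,\dots,F_n$ and $\mathcal B$.

Throughout, no input rule has its consequent, or an excludent of its consequent, in its antecedent. The first requirement follows from non-redundancy, and the second is necessary for (P3) below.

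### 2.2 Coherence and Conflict

A rule $\psi$ *reaches* $\phi$ in $G$ if $\mathsf{ant}(\phi)\subseteq\mathrm{cl}_G(\mathsf{ant}(\psi)\cup\{\mathsf{con}(\psi)\})$. It *attacks* $\phi$ if, in addition, their consequents exclude each other.

**Definition 2 (Coherence).** $G$ has a *fault* at $\psi\in G$ if $G\setminus\{\psi\}\models\psi$, or if $\psi$ attacks a rule of $G$ in $G$. A set without faults is *coherent*, and a set without faults of the first kind is *non-redundant*.

A fault persists when rules are added.

**Definition 3 (Conflict).** Let $\psi$ attack $\phi$ in $U$. A *repair* of this attack is a rule $\phi^{+q}$ such that

- $q$ excludes an atom of $\mathsf{ant}(\psi)\setminus\mathsf{ant}(\phi)$, and
- in $U\setminus\{\phi\}$, the rule $\phi^{+q}$ is not entailed, attacks no rule and is attacked by none.

$U$ is *in conflict* if some attack has no repair.

A set of rules is *acyclic* if the atoms can be ordered so that each consequent comes after the atoms of its antecedent.

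### 2.3 Common Ground

**Definition 4 (Common Ground).** A set of rules $F$ is a *common ground* if

- **(P1)** $F$ is coherent;
- **(P2)** $F\equiv U$ whenever $U$ is coherent;
- **(P3)** $F\not\models\mathsf{ant}(\phi)\to p$ for all $\phi\in U$ and $p\in\overline{\mathsf{con}(\phi)}$;
- **(P4)** each rule of $F$ is entailed by a single rule of $U$;
- **(P5)** each rule of $U$ has a non-trivial weakening in $F$;
- **(P6)** if $\phi\in F$, $p\in\mathsf{ant}(\phi)$ and some $F_i\models\phi^{-p}$, then $F\cup\{\phi^{q\setminus p}\}$ is incoherent for some $q\in\overline p$.

We give (P6) in contrapositive form. The original also mentions $F_i\models\phi^{q\setminus p}$, which follows from $F_i\models\phi^{-p}$.

A non-trivial rule is *proper* if its atoms are pairwise compatible, and a common ground is proper if all its rules are. An improper rule can never be applied consistently with $\mathcal B$, so it meets (P5) in name only.

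**Lemma 5.** (P1) and (P5) imply (P3).

*Proof.* If (P3) fails for $\phi$ and $p$, then, as $p\notin\mathsf{ant}(\phi)$, a rule of $F$ with consequent $p$ fires from $\mathsf{ant}(\phi)$. A weakening of $\phi$ in $F$ attacks it. ∎

## 3 Finding Common Grounds

We begin with the negative results. The argument of Ozaki et al. has two gaps. The first is the inference from non-redundancy to $F_i\not\models\phi^{-p}$ for input rules $\phi$. It fails because $F_i$ may derive $p$ and then apply $\phi$ itself.

**Proposition 6.** Let $F_1=\{a\to b,\ a\wedge b\to c\}$ and $F_2=\{a\wedge x\to b'\}$, with exclusive pairs $\{b,b'\}$, $\{x,x'\}$, $\{a,z\}$, $\{c,z\}$. This input is acyclic, non-redundant and not in conflict. The output of the algorithm of Ozaki et al. violates (P6), and no proper common ground exists.

The second gap is that a repair can create a cycle, after which their lemma on safe pairs no longer applies. Part (i) below shows that this obstacle is inherent when proper rules are wanted. Part (ii) shows that conflict causes hardness even if rules never chain.

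**Theorem 7.** Deciding whether a proper common ground exists is NP-hard on each of the following classes of inputs with proper rules.

1. (i) $U$ is acyclic and non-redundant, every attack has a proper repair, and each stakeholder has one rule.
2. (ii) $U$ is non-redundant, there are three stakeholders, each of them coherent, and no consequent occurs in an antecedent.

We turn to the positive result. A *guard assignment* $L$ gives each $\chi\in U$ a set $L(\chi)$ of atoms not occurring in $\chi$, its *guards*. The *versions* of $\chi$ are $\chi$ itself and the rules $\chi^{+q}$ with $q\in L(\chi)$, and $\chi$ is their *origin*. A guard is *isolated* if it occurs in no rule of $U$ and in only one set $L(\chi)$.

**Definition 8.** For $\psi\in U$, let $H(\psi)$ be the union of the sets $\mathrm{cl}_U(\mathsf{ant}(\psi'))$ over all versions $\psi'$ of $\psi$. The set $T(\psi)$ of *targets* consists of those $\phi\in U\setminus\{\psi\}$ such that, for some version $\psi'$ of $\psi$,

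- $\mathsf{con}(\phi)\in\overline{\mathsf{con}(\psi)}$ and $\mathsf{ant}(\phi)\subseteq\mathrm{cl}_U(\mathsf{ant}(\psi'))$, or
- $\mathsf{con}(\phi)=\mathsf{con}(\psi)$ and $\mathsf{ant}(\phi)\subseteq\mathrm{cl}_{U\setminus\{\psi\}}(\mathsf{ant}(\psi'))$.

Put $C=\bigcup_\psi T(\psi)$ and $K=U\setminus C$. A rule $\chi$ *feeds* $\rho$ if $\mathsf{con}(\chi)\in\mathsf{ant}(\rho)\cup L(\rho)$.

For $\chi\in S\subseteq C$, we say that $\chi$ *threatens* $\psi\in U$ in $S$ if there is a sequence $\chi=\chi_1,\dots,\chi_k$ in $U\setminus\{\psi\}$, with $k\ge1$, such that each rule feeds the next, all their antecedents lie in $H(\psi)$, and $\chi_k\in T(\psi)\cap S$. Let $L_S(\chi)$ be the set of guards of $\chi$ that lie in no $H(\psi)$ with $\psi$ threatened by $\chi$ in $S$.

Informally, $\chi$ threatens $\psi$ if it could help to produce a fault at $\psi$. A guard from $L_S(\chi)$ prevents $\chi$ from firing in all these cases.

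**Definition 9 (Resolvability).** A guard $q$ of $\chi$ *answers* $\psi$ if $q$ excludes some $r\in\mathsf{ant}(\psi)$ such that $\chi^{+r}$ is not a version of $\psi$. A rule $\chi\in S$ *yields* in $S$ if $T(\chi)\cap S=\emptyset$ and every rule that $\chi$ threatens in $S$ is answered by a guard in $L_S(\chi)$.

The input is *resolvable* for $L$ if the following hold.

- **(R1)** Every non-empty $S\subseteq C$ contains a rule that yields in $S$.
- **(R2)** Let $\psi'$ be a version of $\psi$, let $p\in\mathsf{ant}(\psi)$, and suppose that some $F_i\models\psi'^{-p}$. Then either $p\in\mathrm{cl}_K(\mathsf{ant}(\psi')\setminus\{p\})$, or some $\chi\in U$ has an isolated guard in $\overline p$ and satisfies
$$\mathsf{ant}(\chi)\subseteq\mathsf{ant}(\psi)\setminus\{p\},\qquad \chi^{+p}\ne\psi,\qquad \mathsf{con}(\chi)\in\{\mathsf{con}(\psi)\}\cup\overline{\mathsf{con}(\psi)}.$$

Condition (R1) provides the order of insertion, and (R2) addresses the obstacle in Proposition 6. Under (R1) each version has a unique origin. Indeed, two rules with a common version would be targets of each other, and neither would yield in the set formed by the two.

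The next lemma confines all faults to the cases foreseen in Definition 8.

**Lemma 10.** Assume (R1). Let $S\subseteq C$, and let $G$ be a set of versions of rules in $K\cup S$. Assume that whenever a rule has several versions in $G$, they all carry isolated guards. If $G$ has a fault at a version $\psi'$ of $\psi$, then $T(\psi)\cap S\neq\emptyset$, and there is $D\subseteq G\setminus\{\psi'\}$ such that

- $D\cup\{\psi'\}$ has a fault at $\psi'$, and
- each rule of $D$ has its antecedent in $H(\psi)$, and its origin, if in $S$, threatens $\psi$ in $S$.

**Algorithm 1** (input: $F_1,\dots,F_n$, $\mathcal B$ and $L$).

1. Set $S:=C$.
2. While $S\ne\emptyset$, choose a rule $\chi$ that yields in $S$, push $(\chi,L_S(\chi))$ on a stack, and delete $\chi$ from $S$. If no rule yields, report failure.
3. Set $F:=K$.
4. While the stack is non-empty, pop $(\chi,L')$. Let $X$ be the set of $\psi\in U$ such that $F\cup\{\chi\}$ has a fault at a version of $\psi$.
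   - If $X=\emptyset$, add $\chi$ to $F$.
   - Otherwise let $J$ be the set of guards in $L'$ that answer a member of $X$. Add $\chi^{+q}$ to $F$ for every isolated $q\in J$ or, if there is none, for one $q\in J$.
5. Return $F$.

**Example 11.** Let a prime denote the unique excludent of an atom, and give each of the following rules to its own stakeholder:
$$p\to q,\quad q\to r,\quad r\to p,\qquad r\wedge s'\to q',\quad q\wedge t'\to p',\quad p\wedge u'\to r'.$$
Up to renaming, this is the cyclic input of Ozaki et al. [2022, Figure 1], which is claimed there to have no common ground. Give each of the first three rules the guards $s,t,u$. Then $K$ consists of the last three rules, and the others yield in every set containing them. Inserting $r\to p$, $p\to q$ and $q\to r$, in this order, produces the proper common ground
$$K\cup\{r\to p,\ \ p\wedge s\to q,\ \ q\wedge t\to r\}.$$
Example 1 is resolvable with the guards named there. The disjoint union of the two examples is therefore resolvable, although it is cyclic, redundant and in conflict. ◁

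Our main theorem is the following.

**Theorem 12.** Given an input and a guard assignment $L$, one can decide in time $O(N^3)$ whether the input is resolvable for $L$. If it is, Algorithm 1 returns a common ground in time $O(N^3)$. This common ground consists of versions of input rules, so it is proper if all versions are.

In the following cases the guards need not be supplied.

**Corollary 13.** In each of these cases a common ground exists and can be computed from the input alone in time $O(N^3)$.

- **(a) The earlier class, corrected.** $U$ is non-redundant, and one repair can be chosen for each attack so that
  1. no $F_i$ entails $\rho^{-p}$, where $\rho$ is a rule $\phi\in U$ or a chosen repair $\phi^{+q}$, and $p\in\mathsf{ant}(\phi)$; and
  2. $U$ together with the chosen repairs is acyclic.
- **(b) Arbitrary cycles.** No $F_i$ entails $\phi^{-p}$ with $\phi\in U$ and $p\in\mathsf{ant}(\phi)$. Each rule $\psi$ at which $U$ has a fault has an atom $r_\psi\in\mathsf{ant}(\psi)$ that is not a consequent and occurs in no other rule reached by $\psi$. There are distinct atoms $q_\psi\in\overline{r_\psi}$ that occur in no rule.
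- **(c) Exception trees.** No consequent occurs in an antecedent, and any two consequents are equal or exclusive. The rules form a rooted tree in which each child differs from its parent in its consequent. Its antecedent is that of its parent together with a non-empty set of *new* atoms, which occur only in the subtree rooted at the child. The new atoms can be assigned distinct excludents that occur in no rule.

Suppose that the input rules are proper. In (a), the search can be confined to proper repairs, and the output is then proper. In (b) and (c), the output is proper if each chosen guard excludes no atom of $U$ besides the one it was chosen for.

For proper common grounds, neither proviso in (a) can be omitted. Proposition 6 shows this for the first, and the proof of Theorem 7(i), applied to a directed 5-cycle, shows it for the second.

Both provisos follow from the three earlier conditions if no consequent excludes an antecedent atom and no stakeholder uses one of her consequents in her own antecedents. In that case no added atom is a consequent, which gives the second proviso. A stakeholder also entails a non-trivial rule only through a single rule of hers, so the first follows from non-redundancy and Definition 3.

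## 4 Related Work

The postulates, the notions of coherence and conflict, and the idea of adding an excludent to an antecedent are due to Ozaki et al. [2022]. Ozaki et al. [2024] continue this work under the name *middle ground*. We have not been able to consult that article, and our corrections concern the 2022 text. George and Ozaki [2025] give different postulates for general logics and apply them to preference statements.

Writing exceptions into rules goes back at least to Reiter and Criscuolo [1981], and Delgrande and Schaub [1997] compile specificity into default theories. Thevapalan and Kern-Isberner [2022] resolve conflicts in answer set programs by extending rule bodies. None of these works has to meet the postulates of Definition 4.

Step 2 of our algorithm resembles the ranking procedure of System Z [Pearl, 1990], which repeatedly removes the defaults tolerated by the remaining ones. The link between graph kernels and rules with exceptions, used for Theorem 7(i), is familiar from logic programming [Dimopoulos and Torres, 1996].

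## 5 Discussion

A resolvable input has a common ground that can be found in cubic time, even if it is cyclic, redundant and in conflict. Resolvability is only a sufficient condition, and we do not show how to find a suitable guard assignment whenever one exists. We also keep the original notion of coherence, which tests only the situations described by the antecedents of the rules.

The non-existence and hardness results concern proper common grounds, and they use atoms with several excludents. We leave open whether the three earlier conditions guarantee a common ground if improper rules are accepted. We also leave open whether Theorem 7(i) holds when each atom has exactly one excludent.

## A Proofs for Section 3

By (P1) and (P4), every rule of a common ground is a weakening of an input rule. Every added atom is subject to (P6), since the owner of the input rule entails the weakening without that atom.

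### Proof of Proposition 6

The input is acyclic and non-redundant. Its only attack is on $a\to b$, and the only repair is $a\wedge x'\to b$. The earlier algorithm therefore returns
$$F^*=\{a\wedge x'\to b,\ \ a\wedge b\to c,\ \ a\wedge x\to b'\}.$$
Here $F_1\models a\to c$, while $F^*\cup\{a\wedge b'\to c\}$ is coherent. So (P6) fails for the atom $b$ of $a\wedge b\to c$.

Let $F$ be a proper common ground. All its rules contain $a$, so none contains $z$.

Suppose that $c\in\mathsf{ant}(\phi)$ for some $\phi\in F$. Then $\mathsf{con}(\phi)\in\{b,b'\}$ and $b\notin\mathsf{ant}(\phi)$. By (P6), adding $\theta=\phi^{z\setminus c}$ creates a fault. No rule of $F$ reaches $\theta$, and $\theta$ attacks only rules that $\phi$ attacks. Hence $F\models\theta$, and so $F\models\phi^{-c}$. By non-redundancy this derivation uses $\phi$. Thus $c$, and before it $b$, is derived from $\mathsf{ant}(\phi)\setminus\{c\}$ without $\phi$. For either value of $\mathsf{con}(\phi)$, this is a fault at $\phi$. So $c$ occurs in no antecedent.

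It follows that $a\wedge x\to b'$ is in $F$ and has no other weakening there. The only weakening of $a\to b$ in $F$ is then $a\wedge x'\to b$. If $a\wedge b\to c$ is in $F$, non-redundancy gives $F=F^*$, which violates (P6). Otherwise $F$ contains one of the last two rules of the coherent set
$$\{a\wedge x\to b',\ \ a\wedge x'\to b,\ \ a\wedge b\wedge x\to c,\ \ a\wedge b\wedge x'\to c\}$$
and is a subset of it. Then (P6) fails for the added atom $x$ or $x'$. ∎

### Proof of Theorem 7(i)

A *kernel* of a digraph is a vertex set $Y$ such that $v\in Y$ iff no arc $(u,v)$ has $u\in Y$. Deciding whether a kernel exists is NP-complete [Chvátal, 1973]. Subdividing each arc by four vertices preserves the answer. We may thus assume that the vertices have *levels* in $\mathbb Z_5$, and that every arc leads from a level $i$ to level $i+1$.

**The input.** For $i\in\mathbb Z_5$ take atoms $a_i,b_i,r_i,h_i,m_i$, and put $M_i=\{h_i,m_i\}$. Two of these atoms are compatible iff, for some $i$, they lie together in one of
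$$\{a_i,b_i\}\cup M_i\cup M_{i+1},\qquad\{a_i,r_i\}\cup M_i\cup M_{i+1},\qquad\{b_i,a_{i+1}\}\cup M_i\cup M_{i+1}.$$
Let $W_i$ be the union of these three sets. Add *tokens* $\ell_i$ and $t_v$, for all levels $i$ and vertices $v$, and an atom $z$. The atom $z$ excludes every other atom, and a token excludes only $z$. An atom of $M_j$ is then compatible with exactly the tokens and the atoms of $W_{j-1}\cup W_j$.

The rules of level $i$, each with its own stakeholder, are
$$\begin{aligned}
\sigma_v&:\ t_v\wedge a_i\to b_i &&(v\text{ of level }i),\\
\lambda_i&:\ \ell_i\wedge m_i\to a_{i+1},\\
\delta_i&:\ \ell_i\wedge m_i\wedge r_i\to a_i,\\
\alpha_{uv}&:\ t_u\wedge t_v\wedge\ell_i\wedge m_i\wedge r_i\wedge a_i\to h_i&&((u,v)\text{ an arc, }u\text{ of level }i).
\end{aligned}$$
These rules are proper and acyclic. Tokens are not consequents, so a rule reaches only rules whose tokens it contains. Distinct rules with the same consequent have incomparable token sets, so $U$ is non-redundant.

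The attacks are those of $\delta_i$ on $\lambda_i$ and of $\alpha_{uv}$ on $\sigma_v$. With $u$ of level $i$, they have the proper repairs $\lambda_i^{+b_i}$ and $\sigma_v^{+h_{i+2}}$, whose added atoms exclude $r_i$. So the input is in the class.

**From a kernel to a common ground.** Let $Y$ be a kernel. Let $F$ consist of all $\alpha_{uv}$, $\delta_i$ and $\lambda_i^{+b_i}$, of $\sigma_v$ for $v\in Y$, and of the above repair of $\sigma_v$ for $v\notin Y$. The tokens again rule out redundancy. Neither of $\delta_i$ and $\lambda_i^{+b_i}$ reaches the other.

From the antecedent of a rule $\alpha_{uv}$ of level $i$, neither $h_{i+1}$ nor $h_{i+2}$ is derived. So $a_{i+1}$ is derived iff $u\in Y$, and $b_{i+1}$ is derived iff $u,v\in Y$, which never happens. Hence $F$ is coherent.

By the tokens, (P6) applies only to the added atoms. Replacing $b_i$ by $r_i$ in $\lambda_i^{+b_i}$ gives a rule attacked by $\delta_i$. For $v\notin Y$ of level $i+1$, choose an arc $(u,v)$ with $u\in Y$. Replacing $h_{i+2}$ by $r_i$ in $\sigma_v^{+h_{i+2}}$ gives a rule attacked by $\alpha_{uv}$. Postulate (P2) is vacuous, (P4) and (P5) hold by construction, and (P3) follows from Lemma 5.

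**From a common ground to a kernel.** Let $F$ be a proper common ground. No rule of $F$ contains $z$. For $\phi\in F$, let $F_\phi$ be the set of rules of $F$ whose tokens all occur in $\phi$.

*Claim.* Let $p$ be an added atom of $\phi$. Suppose that $p$ is not a consequent in $F_\phi$ and that no excludent of $p$ occurs in $F_\phi$. Then, for some $y\in\overline p$, a rule of $F$ reaches $\phi^{y\setminus p}$ in $F$.

To prove the claim, use (P6) to choose $y$ such that adding $\theta=\phi^{y\setminus p}$ creates a fault. Only rules of $F_\phi$ fire from $\mathsf{ant}(\theta)$, and none of them mentions $y$. So a rule attacked by $\theta$ would be attacked by $\phi$. A derivation of $\theta$ from $F$ could not use $\phi$, since $p$ is not derived, and would make $\phi$ redundant. The fault is therefore at a rule of $F$. As $F$ is coherent, that rule reaches $\theta$. This proves the claim.

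By the claim no token is added, since its only excludent $z$ is never derived. Each rule of $F$ thus weakens a unique input rule, and inherits its level. Properness allows only the following additions at level $i$:

| Input rule | Atoms that may be added |
|---|---|
| $\sigma_v$, $\delta_i$ | atoms of $M_i\cup M_{i+1}$ |
| $\lambda_i$ | $b_i$ and atoms of $M_i\cup M_{i+1}$ |
| $\alpha_{uv}$ | atoms of $M_{i+1}$ |

So rules of level $i$ contain only tokens and atoms of $W_i$. The same holds for the closures of their antecedents in $F$. The only possible exception would be $b_{i+1}$, derived from a weakening of $\alpha_{uv}$, and that would be a fault.

Let $p\in M_j$ be added to a rule $\phi$ of level $i$, so that $j\in\{i,i+1\}$. The claim applies: $F_\phi$ has only rules of level $i$, unless $\phi$ weakens some $\alpha_{uv}$, in which case it has rules of levels $i$ and $i+1$, and $j=i+1$. In neither case is $p$ a consequent in $F_\phi$.

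Hence some $\psi\in F$ reaches $\phi^{y\setminus p}$ with $y\in\overline p$. This $\psi$ contains the tokens of $\phi$. Since $y\notin W_{j-1}\cup W_j$, its level is neither $j-1$ nor $j$, and in particular not $i$. The only possibility is that $\phi$ weakens some $\sigma_v$, that $\psi$ weakens some $\alpha_{uv}$ of level $i-1$, and that $j=i+1$. Moreover, $a_i$ is derived from $\mathsf{ant}(\psi)$.

Consequently, all $\alpha_{uv}$ and $\delta_i$ are in $F$ and have no other weakening there. As $\delta_i$ attacks $\lambda_i$, the only weakening of $\lambda_i$ in $F$ is $\lambda_i^{+b_i}$. For $\alpha_{uv}$ of level $i-1$, no atom of $M_i$ is derived from its antecedent, so $a_i$ is derived iff $\sigma_u\in F$.

Put $Y=\{v:\sigma_v\in F\}$. If $v\notin Y$, then (P5) and the last two paragraphs give an arc $(u,v)$ with $u\in Y$. If an arc $(u,v)$ had both ends in $Y$, then $\alpha_{uv}$ would attack $\sigma_v$. So $Y$ is a kernel. ∎

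### Proof of Theorem 7(ii)

Deciding whether a cubic graph is 3-edge-colourable is NP-complete [Holyer, 1981]. We may assume that the graph is triangle-free. To see this, replace each edge $uw$ by a copy of $K_{3,3}$ minus an edge $yy'$, together with the edges $uy$ and $y'w$. A colour class is a perfect matching and the copy has six vertices, so the two attaching edges always receive the same colour. Any common colour extends to the copy.

Take the vertices and the three colours as atoms. Distinct colours exclude each other, and so do distinct non-adjacent vertices. For each colour $k$, let $F_k$ consist of the rules $u\to k$ for all vertices $u$. This input is in the class.

The proper weakenings of $u\to k$ are the rule itself and the rules $u\wedge w\to k$ with $uw$ an edge. A common ground cannot contain $u\to k$, since a weakening of $u\to k'$ with $k'\neq k$ would attack it. For the same reason it gives at most one colour to each edge. By (P5), the three edges at each vertex carry all three colours, so a proper common ground yields a 3-edge-colouring.

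Conversely, given a colouring, take the rule $u\wedge w\to k$ for each edge $uw$ of colour $k$. No such rule reaches another, and (P2)–(P5) hold. Another neighbour $w'$ of $u$ excludes $w$, and $u\wedge w'\to k$ attacks the rule of the edge $uw'$. This gives (P6). ∎

### Proof of Lemma 10

Choose a minimal $D\subseteq G\setminus\{\psi'\}$ such that $D\cup\{\psi'\}$ has a fault at $\psi'$. As $\psi'$ is non-trivial, some $\phi'\in D$ either is attacked by $\psi'$ in $D\cup\{\psi'\}$, or has consequent $\mathsf{con}(\psi)$ and fires from $\mathsf{ant}(\psi')$ in $D$.

By minimality, every rule of $D$ fires from $\mathsf{ant}(\psi')$ in $D\cup\{\psi'\}$. Each is also joined to $\phi'$ by a sequence in $D$ in which every consequent belongs to the next antecedent. No other version of $\psi$ is in $D$, because its isolated guard cannot be derived.

Each version is entailed by its origin. Hence all antecedents in $D$ lie in $H(\psi)$, and the origin of $\phi'$ is in $T(\psi)$. This origin is not in $K$, so it is in $S$. Passing to origins turns the sequences above into the sequences required by Definition 8. ∎

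### Proof of Theorem 12

If (R1) holds, Step 2 succeeds. For the converse, note that shrinking $S$ can only remove threats and enlarge $L_S(\chi)$. So if Step 2 succeeds, the first member of a set $S'\subseteq C$ to be deleted yields in $S'$. Thus Step 2 decides (R1). Assume now that the input is resolvable.

**(P1).** By Lemma 10 with $S=\emptyset$, the set $K$ is coherent. Consider the iteration that pops $\chi$, and let $S$ be the set from which $\chi$ was deleted. Inductively, $F$ is coherent and consists of versions of the rules in $K\cup(S\setminus\{\chi\})$. A rule has several versions in $F$ only if they all carry isolated guards.

Apply Lemma 10 to $F\cup\{\chi\}$. There is no fault at $\chi$, since $T(\chi)\cap S=\emptyset$. For a fault at any other rule, the set $D$ contains $\chi$, since $F$ is coherent. So $\chi$ threatens every member of $X$ in $S$. Because $\chi$ yields, $J\neq\emptyset$ whenever $X\neq\emptyset$.

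If $X=\emptyset$, the new set is coherent. Otherwise apply Lemma 10 to $F$ together with the added versions. Again there is no fault at a version of $\chi$. For a fault at a version of another rule $\psi$, the set $D$ contains an added $\chi^{+q}$. Then $\chi$ threatens $\psi$ in $S$ and $q\in H(\psi)$, contrary to $q\in L_S(\chi)$. So the new set is coherent.

**(P2)–(P5).** If $U$ is coherent, then inductively $F\subseteq U$ and $X=\emptyset$ in every iteration, so the output is $U$. The output consists of versions and includes at least one version of each input rule. This gives (P4) and (P5), and Lemma 5 gives (P3).

**(P6) for guards.** Suppose that $\chi^{+q}$ is added to the current set $F$. Then $q$ answers some $\psi\in X$ through an atom $r\in\mathsf{ant}(\psi)$, and $F\cup\{\chi\}$ has a fault at a version $\psi'\in F$ of $\psi$.

Replacing $q$ by $r$ in $\chi^{+q}$ gives $\chi^{+r}$, which differs from $\psi'$. Since $r\in\mathsf{ant}(\psi')$, the rule $\chi^{+r}$ fires from $\mathsf{ant}(\psi')$ whenever $\chi$ does. Hence $F\cup\{\chi^{+r}\}$ has a fault at $\psi'$. This fault persists as $F$ grows.

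**(P6) for original atoms.** Let $F$ now be the output, and let $\psi'\in F$ be a version of $\psi$. Let $p\in\mathsf{ant}(\psi)$, with $F_i\models\psi'^{-p}$ for some $i$. We use the two alternatives of (R2).

In the first, $F\models\psi'^{-p}$, because $K\subseteq F$. Take any $q\in\overline p$ and put $\theta=\psi'^{q\setminus p}$, so that $\theta\ne\psi'$. A shortest derivation of $\psi'^{-p}$ from $F$ uses only one rule with consequent $\mathsf{con}(\psi)$. It therefore omits one of $\psi'$ and $\theta$, and the omitted rule is redundant in $F\cup\{\theta\}$.

In the second, let $\chi$ and its isolated guard $q\in\overline p$ be as in (R2). Then $\chi\in T(\psi)$. So either $\psi\in K$ or $\psi$ is pushed after $\chi$, and in both cases $\psi'$ is present when $\chi$ is popped. Adding $\chi$ creates a fault at $\psi'$, so $\psi\in X$.

The isolated guard $q$ lies in no $H(\rho)$ with $\rho\ne\chi$, so $q\in L'$. It answers $\psi$ through $p$: the antecedent of $\chi^{+p}$ lies in $\mathsf{ant}(\psi)$ and $\chi^{+p}\neq\psi$, so $\chi^{+p}$ is not a version of $\psi$. Hence $\chi^{+q}\in F$.

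The antecedent of $\theta=\psi'^{q\setminus p}$ contains that of $\chi^{+q}$, and their consequents are equal or exclusive. The two rules differ, since otherwise $\psi'=\chi^{+p}$. So $F\cup\{\theta\}$ has a fault at $\theta$.

**Running time.** There are $O(N)$ atoms and rules, and $O(N^2)$ versions. Two closures per version give all sets $H(\psi)$ and $T(\psi)$ in time $O(N^3)$. One pass over $U$ for each pair $(\chi,r)$ tabulates the rules of which $\chi^{+r}$ is a version. One more pass for each pair $(\chi,q)$ tabulates the rules that $q$ answers.

For each $\psi$, form the graph of the feeding relation on the rules of $U\setminus\{\psi\}$ with antecedent in $H(\psi)$. It has $O(N^2)$ arcs. Contract its strongly connected components, and call a component *live* if it has a path, possibly empty, to $T(\psi)\cap S$. Each component counts its members in $T(\psi)\cap S$ and its arcs to other live components, and dies when this count reaches zero. As $S$ shrinks, each arc is handled once. All threats are thus maintained in total time $O(N^3)$.

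For each pair $(\chi,q)$, count the rules $\psi$ threatened by $\chi$ that have $q\in H(\psi)$. Each of the $O(N^2)$ threats costs $O(N)$ updates when it disappears. When a count reaches zero, mark the rules answered by $q$. A yielding rule is then found by inspecting $O(N^2)$ pairs per round. So Step 2 takes time $O(N^3)$.

In Step 4, the set $F$ has $O(N)$ rules. A rule with an isolated guard fires only from its own antecedent, and the other rules have total length $O(N)$. So $X$ and $J$ are found in time $O(N^2)$ per iteration.

Finally, (R2) concerns $O(N^2)$ pairs $(\psi',p)$. Each needs closures under $K$ and under all the $F_i$, of total cost $O(N)$. It also needs one pass over $U$, given a precomputed table of the atoms excluded by the isolated guards of each rule. ∎

### Proof of Corollary 13

In each case we find a guard assignment for which the input is resolvable, and apply Theorem 12.

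**(a)** Let $L(\phi)$ consist of the atoms added in the chosen repairs of $\phi$. By Definition 3, they do not occur in $\phi$. The first proviso makes (R2) vacuous.

By Definition 3 again, an attacked rule has no targets. Any other rule has no guards, and by non-redundancy its targets are the rules it attacks.

Fix an order of the atoms witnessing the second proviso. In a non-empty $S\subseteq C$, choose $\chi$ with the latest consequent. Feeding strictly increases the consequent, so $\chi$ threatens only its attackers. Each attacker is answered by the guard $q$ of its chosen repair, because its consequent differs from $\mathsf{con}(\chi)$.

Suppose that $q\in H(\psi)$ for some attacker $\psi$ of $\chi$. Then $\mathsf{ant}(\chi^{+q})\subseteq\mathrm{cl}_U(\mathsf{ant}(\psi))$. These atoms precede $\mathsf{con}(\chi)$, so they are derived without $\chi$. Thus $\psi$ attacks $\chi^{+q}$ in $U\setminus\{\chi\}$, contrary to Definition 3. Hence $q\in L_S(\chi)$, and $\chi$ yields.

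To find the repairs, first tabulate those that satisfy the first proviso. This takes $O(N^2)$ linear-time tests. Then list the atoms greedily. An atom may be listed once every rule with that consequent has its antecedent listed, and every attack on such a rule has a tabulated repair whose added atom is listed. If a suitable choice exists, induction along its order shows that all atoms get listed. The repairs used in the listing then satisfy both provisos. This takes time $O(N^3)$, and works equally if only proper repairs are tabulated.

**(b)** Bipartite matching finds the atoms $r_\psi$ and $q_\psi$ in time $O(N^3)$. Write $\psi\succ\chi$ if $U$ has a fault at $\psi$ and $\psi$ reaches $\chi\ne\psi$. In that case $r_\psi$ does not occur in $\chi$ and is not a consequent, so $\chi$ does not reach $\psi$. Hence $\succ$ is a strict partial order.

Put $L(\chi)=\{q_\psi:\psi\succ\chi\}$. The guards occur in no rule of $U$. Therefore (R2) is vacuous, $H(\rho)=\mathrm{cl}_U(\mathsf{ant}(\rho))\cup L(\rho)$, and $T(\psi)\neq\emptyset$ only if $U$ has a fault at $\psi$.

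Choose $\chi$ minimal in $S$ with respect to $\succ$. Then $T(\chi)\cap S=\emptyset$. Let $\chi$ threaten $\psi$, so that $\psi\succ\chi$. Among the rules that $\chi$ threatens, choose a minimal $\psi_0$ with $\psi\succeq\psi_0$. Then $q_{\psi_0}\in L_S(\chi)$, since $q_{\psi_0}\in H(\rho)$ implies $\psi_0\succ\rho$.

The atom $r=r_{\psi_0}$ is not a consequent, so it lies in $\mathsf{ant}(\psi)$, and it does not occur in $\chi$. If $\chi^{+r}$ were a version of $\psi$, it would equal $\psi$. A stakeholder would then entail $\psi^{-r}=\chi$, contrary to the hypothesis. So $q_{\psi_0}$ answers $\psi$, and $\chi$ yields.

**(c)** The tree is determined by inclusion of antecedents, and the excludents are found by matching, in time $O(N^3)$. Let $L(\chi)$ consist of the excludents assigned to the new atoms of the children of $\chi$. All guards are isolated, no rule feeds another, and the targets of a rule are its strict ancestors.

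Choose $\chi\in S$ of least depth. It has no target in $S$, and it threatens only its strict descendants. For such a descendant $\psi$, let $r$ be a new atom of the child of $\chi$ on the path to $\psi$. The rule $\chi^{+r}$ could be a version of $\psi$ only if $\psi$ were that child and equal to $\chi^{+r}$. But the child has a different consequent. So the guard assigned to $r$ answers $\psi$, and (R1) holds.

For (R2), suppose that $F_i\models\psi'^{-p}$. Then some input rule has its antecedent in $\mathsf{ant}(\psi)\setminus\{p\}$, so $p$ is not in the antecedent of the root. Thus $p$ is new for $\psi$ or for one of its ancestors. The parent $\chi$ of that rule satisfies the second alternative of (R2), where $\chi^{+p}\ne\psi$ by the argument just given.

In (b) and (c), the atom for which a guard of $\chi$ was chosen does not occur in $\chi$. This gives the statement on properness. ∎
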